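# How Hubs Change the Root Multiplicity at the Finite-Width Edge of Chaos on Degree-Uncorrelated Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-field root of multiplicity $r$ displaces the order/chaos crossing of a width-$F$ network by order $F^{-1/r}$. We show that the graph alone can change $r$, and that $r$ need not be an integer. The setting is a random $\tanh$ graph convolution with uniform input and no bias or self-weights. The graph has a spectral gap and is degree-uncorrelated: all vertices see the same degree distribution among their neighbours. Uniformly over such graphs, for gains $0<\log g\le(\log F)^{-9}$, chaos occurs where the mean-field tangent gain exceeds $1+(1+o(1))/F$. When the graph grows before the width, a degree exponent $\gamma\ge3$ gives the MLP displacement $\sqrt{3/F}$, and $2<\gamma<3$ gives $(\kappa F)^{-1/2}$ with an explicit $\kappa(\gamma)$. At $\gamma=2$, logarithmic corrections to the tail produce every real $r>2$. To leading order, no graph in the class turns chaotic before a regular one. The crossing need not be unique: at large width, $k+1$ distinct degrees can give $2k+1$ sign changes. For MLPs, the underlying estimate proves the softsign window law and yields smooth activations with any $r\in(1,2)$.

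## 1 Introduction

A random deep network is chaotic when small input perturbations grow with depth (Poole et al., 2016; Schoenholz et al., 2017). At zero bias and infinite width, chaos starts at gain $g=1$. Anonymous (2026) proved that width $F$ moves the crossing to $\log g\sim\sqrt{3/F}$, for smooth sigmoids with a cubic term, on MLPs and non-bipartite regular graphs with uniform input. The cause is a double root: the mean-field tangent gain satisfies $G-1\sim(g-1)^2/3$, and it must overcome a finite-width cost of $1/F$.

In that account the multiplicity is an integer fixed by the activation and the bias. The same paper measures a larger displacement on hub-dominated graphs and leaves it unexplained. We ask: **can the graph change the multiplicity?**

It can, because hubs saturate before other vertices. On a degree-uncorrelated graph this effect has an exact description. The network reduces to an MLP whose activation averages $\tanh$ over the degrees (§2), and a heavy degree tail makes that activation singular at the origin in the large-graph limit. Taylor expansion is then unavailable, so we prove a finite-width law that is uniform over concave activations (§3). From it we read off the multiplicity (§4) and the possible positions and number of crossings (§5).

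**Notation.** We write $\nu=\log g$, $\chi^\star$ for the top Lyapunov exponent, $\nu_\times$ for the onset of chaos, and $\xi$ for a standard Gaussian. Anonymous (2026) measures $\nu$ from the finite-width linear boundary. The two conventions differ by $O(1/F)$.

**Contributions.** The graph results concern the network (1) on degree-uncorrelated graphs with a spectral gap, at large width.

- The law $2\chi^\star\approx\log G-1/F$ for concave $C^1$ activations, under a growth condition and a relaxation condition (Theorem 1, Corollary 1).
- The phase diagram for $\nu\le(\log F)^{-9}$, with constants independent of the graph (Theorem 2).
- The multiplicity and the constant as functions of the degree tail, in the large-graph limit (Theorem 3).
- Sharp earliest and latest onsets, the latter for a range of degree ratios, and graphs with many crossings (Theorems 4 and 5).

## 2 Setup, and the graph as an activation

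Take a finite simple graph without isolated vertices. Let $A_{uv}=(\deg u\,\deg v)^{-1/2}$ for adjacent $u,v$, and $A_{uv}=0$ otherwise. The network and its tangent are

$$
Z^\ell=\sqrt g\,AH^\ell W^\ell,\qquad H^{\ell+1}=\tanh Z^\ell,\qquad v^{\ell+1}=\tanh'(Z^\ell)\odot\sqrt g\,Av^\ell W^\ell. \tag{1}
$$

Here $H^0$ is the $n\times F$ all-ones matrix, and the $W^\ell$ are independent $F\times F$ matrices with i.i.d. $\mathcal N(0,1/F)$ entries. This is the model of Anonymous (2026) with $\sigma_{\rm s}=\sigma_{\rm b}=0$ and symmetric normalization.

Put $\chi^\star=\limsup_L L^{-1}\log\|v^L\|$ for a generic $v^0$, and $\nu_\times=\inf\{\nu:\mathbb P(\chi^\star>0)>0\}$. Since $\mathbb E\|v^{\ell+1}\|^2\le g\,\mathbb E\|v^\ell\|^2$, there is no chaos for $\nu\le0$.

Let $d_1,\dots,d_K$ be the distinct degrees, $V_j$ the set of vertices of degree $d_j$, and $\pi_j$ the fraction of edge ends lying in $V_j$. We call $\sum_j\pi_j\delta_{d_j}$ the *edge-degree law*. The graph is *uncorrelated* if every vertex of $V_i$ has exactly $d_i\pi_j$ neighbours in $V_j$. Regular graphs are the case $K=1$. The graph is *gapped* if the second largest eigenvalue modulus of $A$ satisfies $\mu_2\le1-1/\log F$.

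**Proposition 1 (Exact reduction).** *On an uncorrelated graph, let $T=\sqrt{d_j}$ with probability $\pi_j$, and set*

$$
\Phi(x)=\mathbb E\,\frac{\tanh(Tx)}{T}. \tag{2}
$$

*Almost surely $\chi^\star=\max(\chi_\Phi,\chi_\perp)$, where $\chi_\perp\le\frac12\log(g\mu_2^2)$ and $\chi_\Phi$ is the exponent of the width-$F$ MLP*

$$
z^\ell=\sqrt g\,h^\ell W^\ell,\qquad h^{\ell+1}=\Phi(z^\ell),\qquad w^{\ell+1}=\Phi'(z^\ell)\odot\sqrt g\,w^\ell W^\ell. \tag{3}
$$

"Generic" means that $h^0$ and $w^0$ are linearly independent, which holds for almost every $v^0$. Multiplying $T$ by a constant only rescales the state. Up to that scale, the class contains a dense set of degree laws.

**Proposition 2 (Realization).** *Every law on $(0,\infty)$ with finitely many rational atoms and rational masses is, up to scale, the edge-degree law of an uncorrelated graph with $\mu_2\le1/2$.*

## 3 The crossing is the level set $G=1+1/F$

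Let $\mathcal A$ be the class of odd, bounded $C^1$ functions with $\Phi'(0)=1$ and $\Phi'$ positive and non-increasing on $[0,\infty)$. It contains (2) for every finite graph. Put $\psi(x)=\Phi(x)/x$ and $b=\psi-\Phi'=-x\psi'\ge0$. With $\psi$ and $b$ evaluated at $\sqrt q\,\xi$, define three functions of $y=\log q$:

$$
\delta=-\log\mathbb E[\xi^2\psi^2],\qquad
\theta=\frac{d\delta}{dy}=\frac{\mathbb E[\xi^2\psi b]}{\mathbb E[\xi^2\psi^2]}\in(0,1],\qquad
\Lambda=e^{\delta}\,\mathbb E b^2. \tag{4}
$$

For $\nu>0$ the mean-field fixed point $q^\star$ solves $\delta=\nu$, and a star on $\theta$ or $\Lambda$ denotes evaluation there. The number $\theta^\star$ is the rate at which the state variance relaxes. Stein's lemma gives $\mathbb E\Phi'^2=\mathbb E[\xi^2\psi^2]+\mathbb Eb^2$, so the mean-field tangent gain is $G=g\,\mathbb E\Phi'^2=1+\Lambda^\star$ (Anonymous, 2026, Theorem 2).

**Theorem 1 (Level-set law).** *For every $B>0$ there are $C,F_0$ with the following property. Let $F\ge F_0$, $\Phi\in\mathcal A$ and $\nu>0$ satisfy*

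$$
\Phi'(\sqrt{q^\star}\,x)\ge e^{-B(1+x^2)}\ \text{ for all }x,\qquad F\theta^\star\ge(\log F)^7 .
$$

*Then the exponent of the MLP (3) satisfies, almost surely,*

$$
\big|\,2F\chi^\star-(F\log G-1)\,\big|\le\frac{C\,(1+F\log G)}{\log F}. \tag{5}
$$

*The same holds with $\liminf$ in the definition of $\chi^\star$.*

*Proof sketch (Appendix A.3).* Divide the tangent by the norm of the state, and split it into a component $\alpha$ along the state and a component $\beta$ across it. Anderson's inequality shows that $\log\beta^2$ has drift at least $\log G-1/F$, up to the stated error. For the upper bound we use the norm $\beta^2+\varepsilon\alpha^2$. Because $\alpha$ contracts, two applications of concavity bound its drift by the drift at $\alpha=0$. No estimate of the stationary alignment is needed.

For $p>0$, recall the mean-field constant of Anonymous (2026),

$$
\kappa_p=\frac{p^2\,\mathbb E|\xi|^{2p}}{4(\mathbb E|\xi|^{p+2})^2},\qquad \kappa_2=\frac13,\qquad\kappa_1=\frac{\pi}{32}.
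$$

**Corollary 1 (MLPs without a cubic term).** *Fix $\Phi\in\mathcal A$ with $\Phi'(x)\ge e^{-B(1+x^2)}$, and let $F\to\infty$.*

*(i) If $1-\Phi'(x)\sim c|x|^p$ at $0$, with $c,p>0$, then $2F\chi^\star\to\kappa_ps^2-1$ at $\nu=s/\sqrt F$, for every $s>0$. Softsign is the case $p=1$.*

*(ii) Let $1-\Phi'(x)=\exp(-|x|^{-k})$ near $0$, with $k>0$, and put $r=2^{2/(k+2)}$. Then $G-1=\nu^{r+o(1)}$ as $\nu\downarrow0$. At $\nu=F^{-a}$, for large $F$, $\chi^\star>0$ if $0<a<1/r$ and $\chi^\star<0$ if $1/r<a<1$.*

Taking $k=2$ gives a smooth sigmoid whose crossing is displaced by $F^{-1/\sqrt2+o(1)}$.

On graphs the relaxation condition can fail, for example when the hubs are saturated and the other vertices are still linear. A separate argument shows that there is then no chaos.

**Theorem 2 (Phase diagram, uniformly in the graph).** *There are absolute constants $C,F_0$ such that, for $F\ge F_0$, every gapped uncorrelated graph and every $0<\nu\le(\log F)^{-9}$, almost surely:*

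*(i) if $F\log G\ge1/\log F$, then (5) holds;*

*(ii) otherwise $\chi^\star\le0$.*

## 4 The degree tail sets the multiplicity

A vertex-degree density proportional to $d^{-\gamma}$ corresponds to an edge-degree tail proportional to $t^{2-\gamma}$. Row (c) below corresponds to the vertex-degree density $d^{-2}(\log d)^{-1-a}$.

**Theorem 3 (Multiplicity from the tail).** *Let $\mathcal G_n$ be uncorrelated graphs with $\sup_n\mu_2<1$. Suppose their edge-degree laws, suitably rescaled, converge weakly to the law of a variable $\mathcal D\in(0,\infty)$ of one of the following types, with $c>0$.*

| | behaviour at infinity | $r$ | $\kappa$ |
|---|---|---|---|
| (a) | $\mathbb E\mathcal D<\infty$, or $\mathbb P(\mathcal D>t)\sim c/t$ | $2$ | $1/3$ |
| (b) | $\mathbb P(\mathcal D>t)\sim c\,t^{2-\gamma}$, with $2<\gamma<3$ | $2$ | $\kappa_{2\gamma-4}$ |
| (c) | $\log\mathcal D$ has a density $\sim c\,a\,s^{-1-a}$, with $a>0$ | $2+2/a$ | $a^2(2c)^{-2/a}$ |

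*Then the activation (2) with $T=\sqrt{\mathcal D}$ has $G-1\sim\kappa\nu^r$ as $\nu\downarrow0$, and*

$$
\lim_{F\to\infty}\ \limsup_{n\to\infty}\ \big|(\kappa F)^{1/r}\,\nu_\times(\mathcal G_n,F)-1\big|=0 .
$$

Such graph sequences exist for every $\mathcal D$, by Proposition 2. At $\gamma=5/2$ a $\tanh$ network has the onset $\sqrt{32/(\pi F)}$ of a softsign MLP. As $\gamma\downarrow2$ the coefficient of the double root vanishes, and at $\gamma=2$ the multiplicity changes. For instance, the density $d^{-2}(\log d)^{-3}$ gives a triple root and an onset of order $F^{-1/3}$.

**Why the multiplicity rises.** Informally, the excess gain $\nu$ balances the total mass of saturated edge ends. The function $b$, whose square drives chaos, comes only from the edge ends that are about to saturate. For a power law these two masses are comparable, which gives $G-1\asymp\nu^2$. For a logarithmic tail the second is much smaller than the first.

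## 5 Hubs delay the edge, and can split it

Write $\Delta$ for the ratio of the largest degree to the smallest.

**Theorem 4 (Earliest and latest onset).** *As $F\to\infty$, uniformly over gapped uncorrelated graphs:*

*(i) $\nu_\times\ge(1-o(1))\sqrt{3/F}$, and regular graphs attain this bound.*

*(ii) If $\log\Delta\le\sqrt F/(\log F)^{10}$, then $\nu_\times\le(1+o(1))\log(F\Delta)/\sqrt F$. If also $\log\Delta/\log F\to\infty$, this bound is attained by graphs in the class with degree ratio at most $\Delta$.*

Part (i) rests on a sharp inequality, $G-1\le\frac13\nu^2(1+O(\nu))$, which holds uniformly over all degree laws (Lemma 2(d)).

**Theorem 5 (Many edges).** *There are absolute constants $C,F_0$ such that the following holds for $F\ge F_0$ and $1\le k\le\sqrt F/(\log F)^{10}$. Some uncorrelated graph with $\mu_2\le1/2$ and $k+1$ distinct degrees has at least $2k+1$ strict sign changes of $\chi^\star$ in $0<\nu\le Ck/\sqrt F$.*

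Two degrees already give the sequence order, chaos, order, chaos. The hubs create chaos while they saturate, order returns once they are saturated, and the remaining vertices create chaos again.

## 6 Discussion and limitations

**What is universal.** In the setting of Theorem 2, the threshold $F\log G=1$ is independent of the graph. The exponent of the displacement, its constant and the number of crossings all depend on the graph. The order of limits matters: a fixed graph falls under row (a), and its onset is asymptotic to $\sqrt{3/F}$.

**Related work.** The closest work is Anonymous (2026). The root-shift principle, the Stein identity, $\kappa_p$, the Gaussian description of one layer and the use of Anderson's inequality all come from there. Its window theorem assumes a $C^5$ activation with a nonzero cubic term, and it checks softsign numerically. Caesar (2026) derives the finite-width drift for MLPs by a formal expansion and also finds the zero-bias $F^{-1/2}$ shift. That paper identifies $F\theta^\star\gg1$ as the condition for its expansion, and Theorem 1 assumes this with a polylogarithmic margin. Tamai et al. (2023) study the finite-width transition numerically. Epping et al. (2024) analyse graph convolutions at infinite width.

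Averaging a nonlinearity over degrees is the basic device of heterogeneous mean-field theory, and degree tails are known to change Ising critical exponents (Dorogovtsev et al., 2002; Leone et al., 2002). Separate transitions of core and periphery are known in percolation (Colomer-de-Simón & Boguñá, 2014). Proposition 1 uses the standard splitting along an equitable partition (Godsil & Royle, 2001). The tangent-line step in our upper bound is the optimality criterion for log-optimal portfolios (Bell & Cover, 1980).

**Limitations.** We treat exactly uncorrelated graphs with uniform input, without bias or self-weights. The hub experiments of Anonymous (2026) lie outside this class. Theorem 4(i) agrees with their direction but does not account for their values. All results are asymptotic in $F$. By Theorem 4(ii), an onset of order $F^{-1/r}$ with $r>2$ requires $\log\Delta\gtrsim F^{1/2-1/r}$, so row (c) describes very large graphs.

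## A Proofs

**Proof map.** Theorem 1 uses Lemma 1. Theorem 2 uses Proposition 1, Theorem 1 and Lemmas 1–3. Theorems 3–5 follow from Theorem 2, Lemma 2 and Proposition 2.

Throughout, $F$ is large. One-step expectations are conditional on the past, and a subscript $+$ marks the next layer. The *strong law* is the fact that martingale differences with bounded second moments have averages tending to zero almost surely.

### A.1 Propositions 1 and 2: the graphs

*Reduction.* Let $\mathcal S$ be the space of vertex functions that are constant on each $V_j$. For $f\in\mathcal S$ put $\langle f\rangle=\sum_j\pi_jf_j/\sqrt{d_j}$. Counting neighbours gives $(Af)_i=\sqrt{d_i}\,\langle f\rangle$ on $V_i$. So the columns of $H^\ell$ stay in $\mathcal S$, and $h^\ell=\langle H^\ell\rangle$ obeys (3).

Both $A$ and multiplication by elements of $\mathcal S$ preserve $\mathcal S$ and $\mathcal S^\perp$. The tangent therefore splits into parts $v_{\mathcal S}$ and $v_\perp$ that evolve separately, and $w^\ell=\langle v^\ell_{\mathcal S}\rangle$ obeys (3). For $\ell\ge1$ each column of $v^\ell_{\mathcal S}$ has entries of one sign. Hence $\|v_{\mathcal S}^\ell\|\asymp|w^\ell|$, with constants depending only on the graph.

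The top eigenvector $\sqrt{\deg}$ lies in $\mathcal S$, so $\mathbb E\|v_\perp^{\ell+1}\|^2\le g\mu_2^2\,\mathbb E\|v_\perp^\ell\|^2$. Markov's inequality and Borel–Cantelli give the bound on $\chi_\perp$. □

*Realization.* Scale the atoms so that all $d_i\pi_j$ are integers at least $3$ and $\min_i d_i\ge36K^2$. Take $|V_i|=N\pi_i/d_i$, with $N$ large and suitably divisible. Put a uniformly random $d_i\pi_i$-regular graph inside $V_i$, and a uniformly random $(d_i\pi_j,d_j\pi_i)$-biregular graph between $V_i$ and $V_j$.

For fixed degrees $s,t\ge3$, such a block has norm at most $\sqrt{s-1}+\sqrt{t-1}+o(1)$ on mean-zero vectors, with probability tending to one (Friedman, 2008; Brito et al., 2018, Theorem 4). For some choice of the blocks, $A$ thus has norm at most $3K/\sqrt{\min_i d_i}\le1/2$ on $\mathcal S^\perp$. On $\mathcal S$ it has rank one. □

### A.2 One layer

In (3), put $q=g|h|^2/F$ and $y=\log q$. Write $w/|h|=\alpha\hat h+\beta\hat n$, where $\beta\ge0$, $\hat h=h/|h|$, and $\hat n\perp\hat h$ is a unit vector. Then $x=\sqrt F\,\hat hW$ and $\omega=\sqrt F\,\hat nW$ are independent standard Gaussian vectors, independent of the past.

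Normalize the activation as $f(t)=e^{\delta/2}\,\Phi(\sqrt q\,t)/\sqrt q$. By (4),

$$
\mathbb Ef(\xi)^2=1,\qquad \mathbb Ef'(\xi)^2=1+\Lambda,\qquad \mathbb E[\xi f(\xi)f'(\xi)]=1-\theta .
$$

Put $X=f(x)$, $D=\operatorname{diag}f'(x)$ and $Y=X-Dx$, and let $\Pi$ project onto $X^\perp$. The next state and tangent are the same multiple of $X$ and of $D(\alpha x+\beta\omega)$. Therefore

$$
y_+=\tau(y)+\eta,\qquad \alpha_+=(1-\hat\theta)\alpha+J\beta,\qquad \beta_+=\frac{|\Pi(\beta D\omega-\alpha Y)|}{|X|}, \tag{6}
$$

where

$$
\tau(y)=y+\nu-\delta(y),\quad \eta=\log\frac{|X|^2}{F},\quad \hat\theta=\frac{\langle X,Y\rangle}{|X|^2}\in[0,1],\quad J=\frac{\langle X,D\omega\rangle}{|X|^2}.
$$

With $\rho=\alpha/\sqrt{\alpha^2+\beta^2}$ and $\zeta=\rho x+\sqrt{1-\rho^2}\,\omega$, we also have

$$
\frac{\alpha_+^2+\beta_+^2}{\alpha^2+\beta^2}=\frac{|D\zeta|^2}{|X|^2}. \tag{7}
$$

**Lemma 1 (The noise in $y$).** *With constants independent of $\Phi\in\mathcal A$ and $y$, we have $\|\eta\|_p\le C_pF^{-1/2}$, $|\mathbb E\eta|\le C/F$, and $\mathbb Ee^{\lambda\eta}\le1+C\lambda^2/F$ for $1\le|\lambda|\le\sqrt F/2$.*

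*Proof.* Concavity gives $f(1)\min(|t|,1)\le|f(t)|\le f(1)\max(|t|,1)$, so $f(1)\asymp1$. Thus $t=e^\eta$ is an average of $F$ independent, uniformly sub-exponential variables of mean one. It follows that $\mathbb Ee^{\lambda(t-1)}\le e^{C\lambda^2/F}$ for $|\lambda|\le cF$.

Let $0<\lambda\le\sqrt F$. We have $t^\lambda\le e^{\lambda(t-1)}$, and $t^{-\lambda}\le1+e^{2\lambda(1-t)}$ when $t\ge1/2$. The event $t<1/2$ has probability at most $e^{-cF}$. The AM–GM and Jensen inequalities give $\mathbb Et^{-2\lambda}\le(\mathbb E|f(\xi)|^{-1/2})^{8\lambda}\le C^{\sqrt F}$. By Cauchy–Schwarz, $\mathbb Et^{\pm\lambda}\le C$.

The three claims now follow in turn from Hölder's inequality and

$$
|\log t|\le|t-1|(1+1/t),\qquad |\log t-(t-1)|\le(t-1)^2/t,\qquad e^s\le1+s+s^2e^{|s|}.\qquad\square
$$

### A.3 Theorem 1: the level-set law

Rescale the state so that $q^\star=1$. Constants depend only on $B$. The growth condition bounds $g$, hence $\Lambda^\star$, so $\Lambda^\star\asymp\log G$. Put $y_0=(\log F)^{-2}$, and call $y$ *good* if $|y|\le2y_0$.

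**Step 1: slow variation.** For good $y$, the densities of $\mathcal N(0,q)$ and $\mathcal N(0,1)$ have ratio $1+O(1/\log F)$ on $\{t^2\le8\log F\}$. The integrands in (4) are nonnegative and at most $C(1+t^2)$, so the complement contributes $O(F^{-2})$. Hence

$$
\theta(y)=\theta^\star\big(1+O(1/\log F)\big),\qquad \Lambda(y)=\Lambda^\star\big(1+O(1/\log F)\big)+O(F^{-2}). \tag{8}
$$

**Step 2: almost all layers are good.** The map $\tau$ is non-decreasing and fixes $0$. By (8), $\tau(y)\le y-\theta^\star y_0/2$ for $y\ge y_0$, and symmetrically for $y\le-y_0$. Take $\lambda=(\log F)^4$. Then $F\lambda\theta^\star y_0\ge(\log F)^9$, which dominates $\lambda^2$. Lemma 1 gives

$$
\mathbb Ee^{\pm\lambda y_+}\le(1-1/F)\,e^{\pm\lambda y}+2e^{\lambda y_0}.
$$

The same holds with $2\lambda$, so $e^{\lambda|y_\ell|}$ has bounded second moments. In particular $y_L/L\to0$ almost surely, and the state norm does not affect the exponent.

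Sum the inequality over layers and apply the strong law. The upper long-run average of $e^{\pm\lambda y_\ell}$ is at most $2Fe^{\lambda y_0}$. Consequently, almost surely,

$$
\limsup_L\frac1L\sum_{\ell<L}(1+q_\ell)\mathbf 1\{y_\ell\text{ not good}\}\le CFe^{-\lambda y_0}\le F^{-3}. \tag{9}
$$

**Step 3: the transverse gain.** Put $Q=|\Pi D\omega|^2$ and $R=Q/|X|^2$. At least half of the coordinates satisfy $x_i^2\le2|x|^2/F$, and $D\Pi D$ differs from $D^2$ by a matrix of rank one. By interlacing and the growth condition,

$$
e^{-2B(1+2q|x|^2/F)}\,\chi^2_{\lceil F/2\rceil-1}\le Q\le g(1+q)|\omega|^2,
$$

with a chi-square variable independent of $x$. The upper bound uses $f'^2\le e^\delta\le g(1+q)$. Thus $\mathbb E(\log R)^2\le C(1+q)^2$ for all $y$. For good $y$, each fixed moment of $F/Q$ is bounded.

Let $y$ be good, so that $f'\le C$. Expand $f$ in normalized Hermite polynomials, with coefficients $c_j$ for odd $j$. Then $\sum c_j^2=1$, $\sum jc_j^2=1+\Lambda$ and $c_1>0$. Hence $\|f-\xi\|_2+\|f'-1\|_2\le C\sqrt\Lambda$.

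Write $Q=|D\omega|^2-\langle\hat X,D\omega\rangle^2$ with $\hat X=X/|X|$. The subtracted term has bounded moments. By Hölder's inequality its mean is

$$
\mathbb E|D\hat X|^2=1+\mathbb E\Big[\frac{F}{|X|^2}X_1^2\big(f'(x_1)^2-1\big)\Big]=1+O(\sqrt\Lambda).
$$

Set $t_1=Q/(F(1+\Lambda))$ and $t_2=|X|^2/F$. Both have bounded negative moments and $\|t_i-1\|_p=O(F^{-1/2})$. Moreover,

$$
\mathbb Et_1=1-\frac{1+O(\sqrt\Lambda)}F,\qquad \mathbb Et_2=1,\qquad \mathbb E(t_i-1)^2=\frac{2+O(\sqrt\Lambda)}F+O(F^{-3/2}).
$$

Expand $\log t$ to second order, with remainder at most $|t-1|^3(1+1/t)$. Also use $1/t=1-(t-1)+(t-1)^2/t$. Since $\sqrt{\Lambda/F}\le\Lambda+1/F$, we obtain

$$
\mathbb E\log R=\log(1+\Lambda)-\frac1F+O\Big(\frac{\Lambda+1/F}{\sqrt F}\Big),\qquad \mathbb E\frac1R\le1+\frac CF. \tag{10}
$$

**Step 4: lower bound.** If $Z$ is a centred Gaussian vector and $m$ is fixed, then $|Z+m|$ stochastically dominates $|Z|$ (Anderson, 1955). Apply this to (6), conditionally on $x$. It shows that $\beta_+^2/\beta^2$ dominates $R$, and in particular that $\beta$ stays positive.

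The quantile coupling gives adapted variables $R_\ell\le\beta_{\ell+1}^2/\beta_\ell^2$ with the conditional law of $R$. Their logarithms have bounded second moments, since $\Phi$, and hence $q_\ell$, is bounded. The strong law and (8)–(10) give the lower bound in (5) for the $\liminf$.

**Step 5: upper bound.** Put

$$
N^2=\beta^2+\varepsilon\alpha^2,\qquad \varepsilon=\frac{(\Lambda^\star+1/F)(\log F)^2}{\theta^\star}\in[1/F,F],\qquad s=\frac{\beta^2}{N^2}.
$$

By (6), $N_+^2/N^2$ equals $sU+(1-s)V$ plus a term that is odd in $\omega$, where

$$
U=R+\varepsilon J^2,\qquad V=(1-\hat\theta)^2+\frac{|\Pi Y|^2}{\varepsilon|X|^2}
$$

are even in $\omega$. Average over $\pm\omega$, and then bound the logarithm by its tangent at $U$:

$$
\mathbb E\log\frac{N_+^2}{N^2}\le\mathbb E\log\big(sU+(1-s)V\big)\le\mathbb E\log U+(1-s)\Big(\mathbb E\frac VU-1\Big). \tag{11}
$$

Let $y$ be good. Since $U\ge R$ and $(1-\hat\theta)^2\le1-\hat\theta$,

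$$
\mathbb E\frac VU\le\mathbb E\frac1R-\mathbb E\frac{\langle X,Y\rangle}{Q}+\frac1\varepsilon\,\mathbb E\frac{|Y|^2}{Q}.
$$

The middle expectation is at least $c\theta^\star$, because $Q\le C|\omega|^2$ and $\mathbb EX_1Y_1=\theta$.

For the last one, use $Y_1^2=e^\delta x_1^2b^2$ and $b\le1$. Truncating at $x_1^2=8\log F$ gives $\mathbb EY_1^{2j}\le C\Lambda(\log F)^j+O(F^{-2})$ for $j=1,2$. By Cauchy–Schwarz,

$$
\mathbb E\frac{|Y|^2}Q\le C\Big(\mathbb EY_1^2+\sqrt{\mathbb EY_1^4/F}\Big)\le C(\Lambda^\star+1/F)\log F .
$$

Therefore $\mathbb E[V/U]\le1+C/F-c\theta^\star+C\theta^\star/\log F\le1$, and the last term of (11) can be dropped. What remains is

$$
\mathbb E\log U\le\mathbb E\log R+\varepsilon\,\mathbb E\frac{\langle\hat X,D\omega\rangle^2}{Q}\le\mathbb E\log R+\frac{C(\Lambda^\star+1/F)}{(\log F)^5}.
$$

For arbitrary $y$, use (7) and

$$
e^{-2B(1+q|x|^2)}\le|D\zeta|^2/|\zeta|^2\le g(1+q). \tag{12}
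$$

The increment of $\log N^2$ then has mean at most $C(1+q)\log F$. Its second moment is bounded over layers, at fixed $F$ and $\Phi$. The strong law and (8)–(10) give the upper bound in (5). □

### A.4 Corollary 1: other activations

For small $\nu$ we have $q^\star\le1$, so the growth condition of Theorem 1 holds.

(i) Here $1-\psi\sim c|x|^p/(p+1)$ and $b\sim p(1-\psi)$ at $0$, and both functions are at most $C|x|^p$. Dominated convergence in (4) gives $\theta\asymp\delta$ and $\Lambda\sim\kappa_p\delta^2$. So $F\theta^\star\asymp\sqrt F$, and Theorem 1 applies.

(ii) Here $\log(1-\psi)\sim\log b\sim-|x|^{-k}$ at $0$. By scaling,

$$
\min_{x>0}\big(jx^{-k}+x^2/2q\big)=j^{2/(k+2)}I(q),\qquad I(q)=c_k\,q^{-k/(k+2)},
$$

and the minimizer tends to $0$ with $q$. Laplace's principle with $j=1$ and $j=2$ gives $\log\delta\sim\log\theta\sim-I$ and $\log\Lambda\sim-rI$. Thus $F\theta^\star=F^{1-a+o(1)}$ and $F\Lambda^\star=F^{1-ar+o(1)}$, and Theorem 1 gives the signs. □

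### A.5 Mixtures of $\tanh$

Let $\Phi$ be given by (2) for any positive random variable $T$. The definitions (4) still apply. The class is closed under rescaling, so in estimates at a single $y$ we take $q=1$. Put

$$
m=\mathbb E[\xi^2(1-\psi)],\qquad r_0=\psi/\psi(1)-1,\qquad r_1=\Phi'/\psi(1)-1 .
$$

**Lemma 2 (Uniform bounds).** *There are absolute constants $C$ and $\delta_0\in(0,1/2)$ such that:*

*(a) $|\theta'|\le3\theta$ and $|\theta''|\le C\theta$.*

*(b) $|xr_0(x)|\le C\theta(1+|x|^3)$ and $\mathbb E[(1+\xi^4)|r_1|]\le C\theta$.*

*(c) If $\delta\le\delta_0$, then $|r_1(x)|\le C\delta(1+x^2)$, $\theta\le\min(C\delta,1/2)$, $\Lambda\le C\delta\theta$, and $\Phi'(x)\ge e^{-1-x^2}$.*

*(d) $e^{-\delta}=1-2m+O(m^2)$. If $\delta\le\delta_0$, then $\Lambda\le\frac13\delta^2(1+C\delta)$.*

*(e) If $T_n\to T$ in law, then $G_n\to G$ uniformly on $0<\nu\le\delta_0$.*

*Proof.* The expansion $\tanh x=\sum_{j\ge1}2x/(x^2+(j-\frac12)^2\pi^2)$ gives a positive random variable $S$ with

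$$
\psi(x)=\mathbb E\frac1{1+Sx^2},\qquad b(x)=\mathbb E\frac{2Sx^2}{(1+Sx^2)^2}. \tag{13}
$$

(a) Let a dot denote $x\,d/dx$, which acts as $2\,d/dy$. The integrand of $b$ is $\frac12\operatorname{sech}^2\log(\sqrt S|x|)$, so $|\dot b|\le2b$ and $|\ddot b|\le4b$. Also $\dot\psi=-b$ and $b\le\psi$. Differentiate the quotient in (4).

(b) On $x>0$, $\psi$ decreases while $x\psi$ and $xb=\Phi-x\Phi'$ increase. Together with $|\dot b|\le2b$, this gives

$$
\min(1,x^{-1})\le\frac{\psi(x)}{\psi(1)}\le\max(1,x^{-1}),\qquad \min(x^2,x^{-2})\le\frac{b(x)}{b(1)}\le\max(x^2,x^{-1}). \tag{14}
$$

Hence $\theta\asymp b(1)/\psi(1)$. Integrating $\psi'=-b/x$ gives $|r_0|\le C\theta\max(x^2,x^{-1})$. For $x\ge1$ the same bound holds for $r_1=r_0-b/\psi(1)$. On $[0,1]$ we have $|\Phi'-\psi(1)|\le\Phi'-\Phi'(1)+b(1)$, and the right side integrates to $2b(1)$.

(c) By (13), for $\lambda>0$,

$$
b\le2(1-\psi),\qquad 1-\psi(\lambda x)\le\max(1,\lambda^2)\,(1-\psi(x)). \tag{15}
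$$

Also $\delta\ge1-e^{-\delta}\ge m\ge c(1-\psi(1))$. So $1-\psi$, $b$ and $1-\Phi'$ are at most $C\delta(1+x^2)$. This bounds $r_1$ and $\theta$.

On $|x|\le1$ we have $b\le C\min(\delta,\theta/|x|)$, and elsewhere $b^2\le C\delta\theta x^4$. Integrating gives $\Lambda\le C\delta\theta$.

For small $\delta_0$, $\Phi'(1)\ge1/2$. Since $t^{-2}\log\cosh t$ decreases, Jensen's inequality gives $\Phi'(x)=\mathbb E\operatorname{sech}^2(Tx)\ge\Phi'(1)^{x^2}$ for $x\ge1$.

(d) We have $e^{-\delta}=1-2m+\mathbb E[\xi^2(1-\psi)^2]$, and the last term is $O(m^2)$ by (15). It remains to prove

$$
\mathbb Eb^2\le\tfrac43m^2 .
$$

By Minkowski's inequality it suffices to take $S=s$ constant. Let $\Gamma_a$ denote independent Gamma variables of shape $a$ and unit scale, and put $z=2s$. Under the weight $\xi^4/3$, the variable $\xi^2$ has the law of $2\Gamma_{5/2}$. Therefore

$$
\mathbb Eb^2=12s^2\,\mathbb E(1+z\Gamma_{5/2})^{-4},\qquad m=3s\,\mathbb E(1+z\Gamma_{5/2})^{-1}\ge\frac{3s}{1+5z/2}.
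$$

The claim follows from

$$
\mathbb E(1+z\Gamma_{5/2})^{-4}=\mathbb Ee^{-z\Gamma_{5/2}\Gamma_4}=\mathbb E(1+z\Gamma_4)^{-5/2}\le(1+2z)^{-5/2}\le(1+5z/2)^{-2}.
$$

For the first inequality, $(1+z\Gamma_4)/(1+2z)$ is a convex combination of $1$ and $\Gamma_4/2$, and $\mathbb E(\Gamma_4/2)^{-5/2}=\sqrt{2\pi}/3<1$. The second is Bernoulli's inequality.

(e) The functions $\delta_n$ and $\mathbb Eb_n^2$ converge pointwise in $y$. They are $2$-Lipschitz, so they converge locally uniformly. Since $\delta$ is strictly increasing, $G_n\to G$ locally uniformly in $\nu>0$. Part (d) controls small $\nu$. □

### A.6 Theorem 2: the phase diagram

**Lemma 3 (Slow relaxation excludes chaos).** *Let $\Phi$ be given by (2) with $T$ finitely supported. If $0<\nu\le(\log F)^{-9}$ and $F\theta^\star\le(\log F)^7$, and $F$ exceeds an absolute constant, then $\chi_\Phi\le0$ almost surely.*

*Proof.* Put $u(y)=\delta(y)-\nu$. Lemma 2(a) says $|\theta'|\le3u'$, so $\theta\le\theta^\star+3|u|$. We combine three drift estimates into a supermartingale.

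**Step 1: the tangent.** Let $\mathcal E$ be the mean increment of $\log(\alpha^2+\beta^2)$. We claim that

$$
\mathcal E\le CF\theta\ \text{ always},\qquad \mathcal E\le-\theta\rho^2+C\theta(\delta+1/F)\ \text{ if }\delta\le\delta_0. \tag{16}
$$

Since $|\zeta|$ and $|x|$ have the same law, (7) gives

$$
\mathcal E=\mathbb E\log\sum_i\frac{\zeta_i^2}{|\zeta|^2}(1+r_1(x_i))^2-\mathbb E\log\sum_i\frac{x_i^2}{|x|^2}(1+r_0(x_i))^2 .
$$

The conditional mean of $F/|\zeta|^2$ given $(x_1,\zeta_1)$ is bounded and equals $1+O((1+\zeta_1^2)/F)$. The analogous statement holds for $F/|x|^2$.

For the second term use Jensen's inequality and $-\log(1+r_0)\le-r_0+r_0^2(1+|x_i|)$, which follows from (14). By Lemma 2(b), that term, with its sign, is at most $-2\mathbb E[\xi^2r_0]+C\theta(\theta+1/F)$. The first term is at most $2F\,\mathbb E|r_1|$. This proves the first claim.

If $\delta\le\delta_0$, use $\log t\le t-1$ and Lemma 2(b,c) instead. The first term is then at most

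$$
2\,\mathbb E[\zeta_1^2r_1(x_1)]+C\theta(\delta+1/F)=2\,\mathbb Er_1+2\rho^2\,\mathbb E[(\xi^2-1)r_1]+C\theta(\delta+1/F).
$$

Stein's lemma gives $\mathbb Er_1=\mathbb E[\xi^2r_0]$, so the leading parts of the two terms cancel. It also gives $\mathbb E[(\xi^2-1)r_1]=-\mathbb E[\xi^2b]/\psi(1)\le-\theta/2$. This proves (16).

**Step 2: the alignment.** If $\delta\le\delta_0$, we claim that

$$
\mathbb E[\theta(y_+)\rho_+^2]-\theta\rho^2\ge\theta\big[c/F-C\rho^2(\theta+|u|+1/F)\big]. \tag{17}
$$

Here put $t_1=|D\zeta|^2/F$, $t_2=|X|^2/F$ and $t_3=\langle X,D\zeta\rangle/F$. These are averages of i.i.d. variables with bounded moments, and

$$
(1-\theta)^2\le\mathbb Et_1\le1+\Lambda,\quad \mathbb Et_2=1,\quad \mathbb Et_3=\rho(1-\theta),\quad F\operatorname{Var}t_3\ge(1-\rho^2)(1-\theta)^2 .
$$

The last bound comes from conditioning on $x$ and Cauchy–Schwarz. Now

$$
\theta(y_+)\rho_+^2=\theta(\tau)\,t_3^2\,\Upsilon(t_1,t_2),\qquad \Upsilon=\frac{\theta(\tau+\log t_2)}{\theta(\tau)\,t_1t_2}.
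$$

The function $\Upsilon$ is nonnegative. By Lemma 2(a), it is bounded in $C^2$ on a fixed neighbourhood of the mean of $(t_1,t_2)$. Writing $\bar t$ for the deviation from that mean, it follows that $\Upsilon\ge\Upsilon_0+\nabla\Upsilon_0\cdot\bar t-C|\bar t|^2$ everywhere, with $\Upsilon_0\ge1/(1+\Lambda)$. Multiply by $t_3^2$, take expectations, and use $\Lambda\le C\theta$:

$$
\mathbb E[t_3^2\Upsilon]\ge\Upsilon_0\,\mathbb Et_3^2-C\big(|\rho|/F+F^{-3/2}\big)\ge\rho^2(1-C\theta-C/F)+c/F .
$$

Finally $\theta(\tau)\ge\theta e^{-3|u|}$, which gives (17).

**Step 3: the state.** For every $y$, we claim that

$$
\mathbb E\,u(y_+)^2-u^2\le-c\theta\min(u^2,1)+C\theta(\theta^\star+1/F)/F. \tag{18}
$$

The point $\tau=y-u$ lies between $y$ and $\log q^\star$. Put $j=|u(y)|-|u(\tau)|\ge0$. Then $u^2-u(\tau)^2\ge|u|j$. Lemma 2(a) gives

$$
j\ge c\theta\min(|u|,1),\qquad \theta(\tau)\le\min(\theta+3j,\ \theta^\star+3|u|).
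$$

It also bounds the first two derivatives of $u^2$ at $\tau+s$ by $Ce^{6|s|}\theta(\tau)(|u|+\theta(\tau))$. By Taylor's formula and Lemma 1, the left side of (18) is at most

$$
-|u|j+C(\theta+j)(|u|+\theta^\star)/F .
$$

If $|u|\le1$, then $j\le C\theta$, and Young's inequality gives (18). If $|u|>1$, then $\theta\le Cj$, and the negative term absorbs the other.

**Step 4: conclusion.** Put $M=F/(\log F)^8$, so that $M(\theta^\star+1/F)\le2/\log F$. For an absolute constant $C_1$, let

$$
\Psi=\log(\alpha^2+\beta^2)-M\theta\rho^2+C_1M^2u^2 .
$$

If $|u|\le F^{-1/4}$, then $\delta\le2(\log F)^{-9}$. By (16)–(18), the drift of $\Psi$ divided by $\theta$ is at most

$$
-\rho^2\Big(1-\frac C{\log F}-CM|u|\Big)-cC_1M^2u^2-\frac c{(\log F)^8}+\frac{C(1+C_1)}{(\log F)^9}.
$$

Since $CM|u|\rho^2\le\rho^2/2+C^2M^2u^2/2$, this is negative once $C_1$, and then $F$, are large.

If $|u|>F^{-1/4}$, the same quotient is at most $CF+M-cC_1M^2F^{-1/2}+1$, which is also negative.

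So $\Psi$ is a supermartingale. At fixed $F$ and $\Phi$, its last two terms are bounded, and (12) bounds the second moments of its increments. The strong law gives $\limsup_L L^{-1}\log(\alpha_L^2+\beta_L^2)\le0$. Since $|h^L|$ is bounded, $\chi_\Phi\le0$. □

*Proof of Theorem 2.* The gap gives $2\chi_\perp\le-1/\log F<-2/F$. By Proposition 1 it therefore suffices to treat $\chi_\Phi$. Lemma 2(c) supplies the growth condition with $B=1$, and it gives $\log G\le C\nu\theta^\star$.

In case (i) this forces $F\theta^\star\ge(\log F)^8/C$, so Theorem 1 applies. In case (ii), either Theorem 1 applies and gives a negative exponent, or Lemma 3 applies. □

### A.7 Theorem 3: the degree tail

Let $b_0$ be the function $b$ for $\tanh$. Then $b_0(s)\le C\min(s^2,1/s)$ and $\int_0^\infty b_0(s)\,ds/s=1$. For $x>0$,

$$
b(x)=\mathbb E\,b_0(Tx),\qquad 1-\psi(x)=\int_0^\infty b_0(s)\,\mathbb P(T>s/x)\,\frac{ds}s .
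$$

**Rows (a) and (b).** We first find the behaviour of $1-\psi$ as $x\downarrow0$.

- If $\mathbb ET^2<\infty$, then $1-\psi\sim x^2\,\mathbb ET^2/3$.
- If $\mathbb P(T>t)\sim ct^{-2}$, then $1-\psi=\frac13x^2\,\mathbb E[T^2;T\le1/x]+O(x^2)\sim\frac23cx^2\log(1/x)$.
- In row (b), $\mathbb P(T>t)\sim ct^{-p}$ with $p=2\gamma-4\in(0,2)$. Dominated convergence gives $1-\psi\sim cx^p\int_0^\infty b_0(s)s^{-1-p}ds$.

So $1-\psi$ is regularly varying at $0$ with index $p$, where $p=2$ in row (a). By (13) it is concave in $x^2$. The monotone density theorem (Bingham et al., 1987, §1.7) then gives $b\sim p(1-\psi)$. Dominated convergence, justified by (15), yields

$$
m\sim\mathbb E|\xi|^{p+2}\,\big(1-\psi(\sqrt q)\big),\qquad \mathbb Eb^2\sim p^2\,\mathbb E|\xi|^{2p}\,\big(1-\psi(\sqrt q)\big)^2 .
$$

Since $\delta\sim2m$, we get $\Lambda\sim\kappa_p\delta^2$.

**Row (c).** The density of $\log T$ satisfies $\varrho(t)\sim2ca(2t)^{-1-a}$. With $s=\log(1/x)$,

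$$
b(x)=\int b_0(e^{t-s})\,\varrho(t)\,dt\sim\varrho(s).
$$

Indeed, the range $t<s/2$ contributes $O(e^{-s})$, and on the rest $\varrho(t)\le C\varrho(s)$, so dominated convergence applies. Integrating gives $1-\psi(x)\sim c(2s)^{-a}$.

Both functions are slowly varying at $0$. For small $x$ they satisfy (15) and $b(\lambda x)\le C\max(1,\lambda^2)b(x)$. Dominated convergence gives, as $y\to-\infty$,

$$
\delta\sim2c|y|^{-a},\qquad \Lambda\sim4c^2a^2|y|^{-2-2a}\sim a^2(2c)^{-2/a}\,\delta^{2+2/a}.
$$

**The onset.** Fix $\epsilon\in(0,1)$, and take $F$ and then $n$ large. By Lemma 2(e), $F\log G_n\le1-\epsilon/2$ for all $0<\nu\le(1-\epsilon)(\kappa F)^{-1/r}$. Likewise $F\log G_n\ge1+\epsilon/2$ at $\nu=(1+\epsilon)(\kappa F)^{-1/r}$. Theorem 2 places $\nu_\times$ between these two values. □

### A.8 Theorems 4 and 5: delay and splitting

**Theorem 4(i).** Combine Theorem 2 with Lemma 2(d). For regular graphs $\Phi$ is a rescaled $\tanh$, and $G-1\sim\nu^2/3$.

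**Theorem 4(ii), upper bound.** Scale so that $1\le T^2\le\Delta$. Fix $\epsilon>0$, let $\nu_1=(1+\epsilon)\log(F\Delta)/\sqrt F$, and define $y_1$ by $\delta(y_1)=\nu_1$. Then $\nu_1\le(\log F)^{-9}$. Also $y_1<0$, since $\delta(0)$ is at least its value for $\tanh$.

Suppose $\nu_\times>\nu_1$. Theorem 2 gives $\Lambda\le(1+o(1))/F$ for all $y\le y_1$. On that range,

$$
\mathbb Eb\le\min\big((1+o(1))F^{-1/2},\ C\Delta e^y\big).
$$

Stein's lemma gives $m=\mathbb E(1-\psi)+\mathbb Eb$, and $\frac{d}{dy}\mathbb E(1-\psi)=\frac12\mathbb Eb$. Split the resulting integral at $y=-\log(F\Delta)$:

$$
2m(y_1)=\int_{-\infty}^{y_1}\mathbb Eb\,dy+2\,\mathbb Eb\,\big|_{y_1}\le(1+o(1))\frac{\log(F\Delta)}{\sqrt F}.
$$

This contradicts $2m(y_1)\sim\nu_1$.

**Theorem 4(ii), sharpness.** Give $\log T$ the constant density $\varrho=(1-\epsilon)/\sqrt F$ on $[0,\frac12\log\Delta]$, and put the remaining mass at $0$. Then $b(x)\le\varrho+Cx^2$. For all $q\le1/F$ we have $m\le\frac12\varrho\log\Delta+1/F$, and hence $F\Lambda\le1-\epsilon$.

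At $q=1/F$, the values $T\ge F$ have mass $\varrho(\frac12\log\Delta-\log F)$. They contribute $1-o(1)$ times that mass to $m$. So $\delta\sim\varrho\log\Delta$ there.

Approximate this law by rational ones with $1\le T^2\le\Delta$. Proposition 2, Lemma 2(e) and Theorem 2 give graphs with $\nu_\times\ge(1-\epsilon-o(1))\log\Delta/\sqrt F$. Let $\epsilon$ tend to $0$ slowly. □

**Theorem 5.** Choose a rational $\epsilon>0$ with $3\le F\epsilon^2\,\mathbb Eb_0(\xi)^2\le4$, and a large integer $\Omega$. Let $T=\Omega^j$ with probability $\epsilon$ for each $j=1,\dots,k$, and $T=1$ otherwise. Proposition 2 realizes this law. Consider three kinds of points.

- At $\sqrt q=\Omega^{-j}$, for $1\le j\le k$, the atom $\Omega^j$ alone gives $F\Lambda\ge3$.
- At $\sqrt q=\Omega^{1/2-j}$, for $1\le j\le k+1$, every value of $T\sqrt q$ tends to $0$ or $\infty$ as $\Omega\to\infty$. So $F\Lambda<1/2$ for large $\Omega$.
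- At $q=C_2/\sqrt F$, the atom $1$ alone gives $F\Lambda\ge3$, for a suitable absolute constant $C_2$.

For large $\Omega$ these $2k+2$ points alternate between low and high values of $F\Lambda$ as $q$ increases. By continuity, move each low point toward the next high point until $F\Lambda=1/2$.

Throughout, $m\le k\epsilon+q$, so $\nu=\delta\le Ck/\sqrt F\le(\log F)^{-9}$. Theorem 2(i) applies at all $2k+2$ points and gives strictly alternating signs of $\chi^\star$. □
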